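# A Short Proof That Membership Queries Help in Agnostic Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Feldman (2009) proved that, if one-way functions exist, some concept class can be learned agnostically over the uniform distribution with membership queries, yet cannot be learned even weakly from random examples. We give a simpler proof. Our concepts are tables whose rows are the Hadamard encodings of the elements of Blum's one-way sequence. Hardness follows from one hybrid argument applied directly to a pseudorandom generator, and the learning algorithm decodes a few random rows.

The proof also gives a stronger statement. The original class depends on a polynomial bound on $1/\varepsilon$ that is fixed beforehand, whereas ours works for every $\varepsilon$. This answers a question left open in Feldman's paper.

**Keywords:** agnostic learning, membership query, separation, one-way sequence

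## 1. Introduction

In agnostic learning (Haussler, 1992; Kearns et al., 1994) the labels are arbitrary, and the learner must predict them almost as well as the best concept in a given class. Kearns et al. asked whether it helps to let the learner query labels of its choice.

Feldman (2009) gave two answers. A short reduction shows that queries do not help a learner that must handle every marginal distribution. His main result, Theorem 8 of that paper, is that they do help under the uniform distribution. Assuming one-way functions, for each polynomial $p$ he constructs a class that is hard to learn weakly from random examples, but is agnostically learnable with queries to any excess error $\varepsilon\ge 1/p(n)$.

Natural classes give such separations under specific assumptions about learning noisy parities (see Feldman, 2009; Lange and Qiao, 2025). From one-way functions alone, Feldman's is the only proof we know of.

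### 1.1 Our Contribution

We prove the separation using the concepts
$$g_s(z,x)=(-1)^{K_z\cdot x},$$
where $K_0,K_1,\dots$ is an exponentially long sequence of short keys, each of which determines all later ones. The sequence comes from Blum (1994), who built it from the tree of Goldreich, Goldwasser, and Micali (1986). This choice simplifies the proof in three ways.

- **One construction and one code.** Feldman analyzes a construction based on the Hadamard code, which reaches only a limited range of $\varepsilon$. He then rebuilds it with a concatenated Reed–Solomon code and the list decoder of Guruswami and Sudan (2000). We need no second stage.
- **One hybrid argument.** The original proof runs a hybrid argument over $p$ pseudorandom functions, whose security rests on the hybrid argument of Goldreich et al. (1986). We use only the latter argument, in depth-first order, and give it in full.
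- **One level of decomposition.** The original domain is divided into parts and each part into codewords of unknown sign, and the learner is analyzed at both levels. Our domain is a single list of codewords, and the analysis comes down to one inequality.

Apart from the Chebyshev and Hoeffding inequalities, the only result we use without proof is that one-way functions yield pseudorandom generators. The original proof uses it as well.

Since $p$ no longer appears in the construction, one class works for all $\varepsilon$ (see Th. 3). Feldman (2009, Section 5) asked for a separation of this kind.

### 1.2 Organization

Section 2 fixes notation and recalls two standard tools. Section 3 discusses the earlier constructions and proves the theorem.

## 2. Preliminaries

Concepts and hypotheses are functions from $\{0,1\}^n$ to $\{-1,1\}$. We write $U$ for the uniform distribution and $\chi_a(x)=(-1)^{a\cdot x}$ for the parity function with index $a$.

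### 2.1 Learning Models

An efficient *weak PAC learner* for $\mathcal C_n$ over $U$ receives $\delta>0$ and uniform examples labeled by an unknown $g\in\mathcal C_n$. With probability at least $1-\delta$, its hypothesis agrees with $g$ on at least a $1/2+1/q(n)$ fraction of the domain, where $q$ is a fixed polynomial. The learner and its hypothesis run in time polynomial in $n$ and $1/\delta$.

In the *agnostic* model, labeled examples $\langle y,b\rangle$ come from a distribution $A$ on $\{0,1\}^n\times\{-1,1\}$. Throughout, $y$ is uniform and $A$ is otherwise arbitrary. Put
$$\Delta(A,h)=\Pr_A[h(y)\ne b],\qquad \mathrm{cor}(A,h)=\mathbf E_A[b\,h(y)]=1-2\Delta(A,h),$$
and $\Delta(A,\mathcal C_n)=\min_{g\in\mathcal C_n}\Delta(A,g)$.

The *membership oracle* $\mathrm{MEM}(A)$ answers a query $y$ with an independent draw of $b$ conditioned on $y$. Querying a uniform point therefore produces a random example from $A$. Remark 9 treats oracles that repeat their earlier answers.

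### 2.2 Hadamard Code

The Hadamard encoding of $a$ is the truth table of $\chi_a$. We need the classical decoder for this code. For completeness we include its standard proof, which is due to Rackoff (see Goldreich, 2001, Section 2.5).

**Theorem 1 (Goldreich and Levin, 1989)** *There is an algorithm* `GL` *that, given $\gamma\in(0,1)$ and $\mathrm{MEM}(B)$ for a distribution $B$ with uniform marginal on $\{0,1\}^\ell$, outputs a list of strings in time $\mathrm{poly}(\ell,1/\gamma)$. Each $a$ with $\mathrm{cor}(B,\chi_a)\ge\gamma$ is on the list with probability at least $1/2$.*

**Proof** Let $d$ be least with $2^d-1\ge 2\ell/\gamma^2$, and draw uniform $y_1,\dots,y_d\in\{0,1\}^\ell$. For nonempty $S\subseteq[d]$ put $y_S=\bigoplus_{j\in S}y_j$. Let $b_{S,i}$ be the oracle's answer at $y_S$ with bit $i$ flipped. For each $\sigma\in\{-1,1\}^d$, list the string whose $i$-th bit is $1$ exactly when $\sum_S b_{S,i}\prod_{j\in S}\sigma_j<0$.

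For the choice $\sigma_j=\chi_a(y_j)$, the summands are $b_{S,i}\chi_a(y_S)$. They are pairwise independent and have mean $(-1)^{a_i}\mathrm{cor}(B,\chi_a)$. By Chebyshev's inequality, the $i$-th bit differs from $a_i$ with probability at most $1/(\gamma^2(2^d-1))\le 1/(2\ell)$. A union bound over $i$ finishes the proof. ■

### 2.3 Pseudorandom Generators

**Theorem 2 (Håstad et al., 1999)** *If one-way functions exist, there is a polynomial-time map $G$, taking $k$ bits to $2k$ bits for every $k$, with the following property. For every probabilistic polynomial-time algorithm $D$, the advantage*
$$\bigl|\Pr[D(G(s))=1]-\Pr[D(w)=1]\bigr|$$
*is $k^{-\omega(1)}$, where $s\in\{0,1\}^k$ and $w\in\{0,1\}^{2k}$ are uniform.*

## 3. Learning with Respect to the Uniform Distribution

**Theorem 3** *Assume that one-way functions exist. There is a class $\mathcal C=\{\mathcal C_n\}$, whose concepts have descriptions of at most $n$ bits and can be evaluated in polynomial time, such that*

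1. *$\mathcal C$ has no efficient weak PAC learner over the uniform distribution;*
2. *a randomized algorithm, given any $\varepsilon,\delta\in(0,1)$ and $\mathrm{MEM}(A)$ for any $A$ with uniform marginal on $\{0,1\}^n$, runs in time $\mathrm{poly}(n,1/\varepsilon,\log(1/\delta))$ and with probability at least $1-\delta$ outputs a circuit $h$ with $\Delta(A,h)\le\Delta(A,\mathcal C_n)+\varepsilon$.*

For $\varepsilon\ge1/p(n)$ the running time is polynomial in $n$ and $\log(1/\delta)$. Thus Theorem 8 of Feldman (2009) follows by taking $\mathcal C^p=\mathcal C$ for every $p$.

### 3.1 Background

The usual way to make queries useful is to write the key of a hard concept into its truth table. In the agnostic model any small region may be erased, so the key must be written almost everywhere, and must then be masked from random examples. However, pseudorandomness gives no guarantee when a key is used to mask itself.

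Building on Elbaz et al. (2007), Feldman avoids this circularity with $p$ independent keys and $p$ parts of the domain. Each part uses its own key to mask encodings of the keys of all preceding parts. The learner must give up on one part, which is the source of the restriction on $\varepsilon$. The encoded message also grows with $p$, which is why a shorter code is needed.

We keep Feldman's plan of ordering the keys, list-decoding one location, and predicting a constant wherever the recovered keys do not apply. We take the keys from Blum's (1994) separation of PAC and mistake-bound learning. Bun (2020) later used these *one-way sequences* to separate private and online learning. In those works a key appears openly in an example, and the learner computes forward from an early one. The same sets of tree seeds serve as keys for constrained pseudorandom functions (Boneh and Waters, 2013; Kiayias et al., 2013; Boyle et al., 2014). Our contribution is the observation that the Hadamard encoding of Blum's sequence already gives the agnostic separation.

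### 3.2 Outline

Think of the domain as a table with exponentially many rows, where row $z$ encodes $K_z$. A random sample almost surely meets each row at most once, and so sees only one parity of its key. That key contains a seed which looks random even given all later keys. Going through the sample in row order, we can therefore replace each label by a coin flip.

With queries we can decode any row in which the labels are noticeably correlated with the best concept. This reveals that concept on all later rows. Trying random rows finds a decodable row with few decodable rows before it. On the earlier rows the best concept is then little better than a constant.

### 3.3 The Construction

For $n\ge3$, let $k$ be the largest integer with $k(k+2)\le n$, and let $\ell=n-k$. Write a point as $(z,x)$, with *row* $z\in\{0,1\}^k$ and $x\in\{0,1\}^\ell$.

View the strings of length at most $k$ as the nodes of a binary tree. Order them lexicographically, with each string before its extensions. This is the depth-first order. The leaves are the rows, which we also number $0,\dots,2^k-1$ in this order.

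Given $s\in\{0,1\}^k$, assign a $k$-bit *seed* $s_v$ to each node $v$ by placing $s$ at the root and setting
$$(s_{v0},s_{v1})=G(s_v).$$
The *key* $K_z$ of a leaf $z$ lists first $s_z$ and then, in order of depth, the seeds $s_{u1}$ for all $u$ such that $u0$ is a prefix of $z$ (possibly $u0=z$). It has at most $k+1$ seeds, and we pad it with zeros to $\ell$ bits. For example, when $k=2$ the keys before padding are
$$K_{00}=(s_{00},s_1,s_{01}),\quad K_{01}=(s_{01},s_1),\quad K_{10}=(s_{10},s_{11}),\quad K_{11}=(s_{11}).$$
Define
$$g_s(z,x)=\chi_{K_z}(x),\qquad \mathcal C_n=\{g_s\mid s\in\{0,1\}^k\}.$$
Evaluating $g_s$ takes $k$ applications of $G$ and one inner product.

**Claim 4 (after Blum, 1994)** *There is a polynomial-time function $F$ such that $F(t,K_t,z)=K_z$ for every $s$ and all rows $t\le z$.*

**Proof** The case $t=z$ is trivial. Otherwise let $u$ be the longest common prefix of $t$ and $z$. Then $t$ begins with $u0$ and $z$ begins with $u1$, so $K_t$ lists $s_{u1}$. Every seed of $K_z$ of depth at most $|u|$ is also listed in $K_t$. The other seeds of $K_z$ lie in the subtree rooted at $u1$ and can be computed from $s_{u1}$. ■

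The same procedure defines $F(t,K,z)$ for an arbitrary string $K\in\{0,1\}^\ell$.

### 3.4 Hardness of Learning $\mathcal C_n$ From Random Examples

**Theorem 5** *The class $\mathcal C$ has no efficient weak PAC learner over the uniform distribution.*

**Proof** Suppose it has one, with advantage $1/q$ where $q=q(n)\ge2$, and take $n=k(k+2)$. Run the learner with $\delta=1/(2q)$, and let $m-1$ be a polynomial bound on the number of examples it uses.

Let $T$ be the test that takes $m$ labeled points, trains on the first $m-1$, and accepts if the hypothesis predicts the last label. If the learner or hypothesis fails to answer within its time bound, $T$ uses the prediction $1$. On uniform points labeled by any $g_s$, the test accepts with probability at least
$$\Bigl(1-\frac1{2q}\Bigr)\Bigl(\frac12+\frac1q\Bigr)\ge\frac12+\frac1{2q}.$$
When the labels are independent fair coins, it accepts with probability $1/2$. We use this gap to break $G$.

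Call the points $(z_1,x_1),\dots,(z_m,x_m)$ *typical* if the leaves $z_i$ have $m$ distinct parents and no $x_i$ begins with $k$ zeros. Uniform points fail to be typical with probability at most $\binom m2 2^{1-k}+m2^{-k}=m^22^{-k}$.

Fix typical points. Let $v_1<\dots<v_N$ be all the proper prefixes of $z_1,\dots,z_m$, so that $N\le mk$. For $0\le j\le N$, define a distribution $L_j$ on label vectors as follows.

- The root and the children of $v_1,\dots,v_j$ receive *fresh* seeds, meaning independent uniform ones.
- Every other node receives its seed from its parent through $G$.
- Keys are formed from these seeds as before, and label $i$ is $\chi_{K_{z_i}}(x_i)$.

The seed of a leaf is listed only in its own key and possibly in its sibling's. By typicality, $s_{z_i}$ therefore affects only label $i$, and it enters that label through a nonzero parity. This gives the following fact.

> (∗) If $s_{z_i}$ is fresh for all $i\in I$, then the labels indexed by $I$ are independent fair coins, even conditioned on all other seeds and labels.

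In particular $L_N$ is uniform, while $L_0$ is the labeling by a random $g_s$.

For $1\le j\le N$ and $w\in\{0,1\}^{2k}$, define $L_j(w)$ like $L_j$, except that the children of $v_j$ receive the two halves of $w$.

**Claim 6** *If $w$ is uniform, then $L_j(w)$ is distributed as $L_j$. If $w=G(s')$ for uniform $s'$, then $L_j(w)$ is distributed as $L_{j-1}$.*

**Proof** The first statement holds by definition. For the second, put $v=v_j$. This node is the root or a child of one of $v_1,\dots,v_{j-1}$, so its seed is fresh in $L_{j-1}$. Hence, if we generate the seeds of $L_j(G(s'))$ and then overwrite $s_v$ with $s'$, we obtain exactly the seed distribution of $L_{j-1}$.

Overwriting affects only the labels $i$ for which $K_{z_i}$ lists $s_v$. As $v$ is not a leaf, for such an $i$ we have $v=u1$ with $u0$ a prefix of $z_i$, and so $z_i<v$. The parent of $z_i$ is then among $v_1,\dots,v_{j-1}$, which makes $s_{z_i}$ fresh. By (∗), both before and after overwriting, the affected labels are independent fair coins given all the others. The distribution of the label vector is therefore unchanged. ■

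For $j>N$ set $L_j(w)=L_j=L_N$, so that Claim 6 holds for all $j\in[mk]$.

On input $w$, the distinguisher $D$ draws $m$ uniform points and a uniform $j\in[mk]$. It rejects if the points are not typical. Otherwise it labels them according to $L_j(w)$ and runs $T$. Only the seeds of the root and of the children of $v_1,\dots,v_N$ are needed, so $D$ runs in polynomial time.

By Claim 6, the sum over $j$ of the differences in acceptance probability telescopes to the difference between $L_0$ and $L_N$. Thus $D$ has advantage at least
$$\frac1{mk}\Bigl(\frac1{2q}-m^22^{-k}\Bigr).$$
Since $m$ and $q$ are polynomial in $k$, this contradicts Theorem 2. ■

### 3.5 Agnostic Learning of $\mathcal C_n$ with Membership Queries

For a row $t$, a string $K\in\{0,1\}^\ell$ and a sign $\beta\in\{-1,1\}$, let
$$h_{t,K,\beta}(z,x)=\begin{cases}\beta & z<t,\\ \chi_{F(t,K,z)}(x) & z\ge t.\end{cases}$$
Let $A_t$ be the distribution of $\langle x,b\rangle$ under $A$ conditioned on $z=t$. Queries within row $t$ simulate $\mathrm{MEM}(A_t)$. The algorithm `RowLearn` sets $\gamma=\varepsilon/2$ and proceeds as follows.

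1. Put the two constant functions in a set $H$.
2. Repeat $r=\lceil(2/\gamma)\ln(2/\delta)\rceil$ times: choose a uniform row $t$, run `GL` on $\mathrm{MEM}(A_t)$ with parameter $\gamma$, and add $h_{t,K,1}$ and $h_{t,K,-1}$ to $H$ for every $K$ on the list.
3. Return the member of $H$ with the fewest errors on $\lceil 8\varepsilon^{-2}\ln(4|H|/\delta)\rceil$ new random examples.

**Theorem 7** `RowLearn` *has the properties stated in part 2 of Theorem 3.*

**Proof** The running time follows from Theorem 1 and Claim 4. For correctness, fix $g=g_s$ with $\Delta(A,g)=\Delta(A,\mathcal C_n)$, and let $K_z$ denote its keys.

**Claim 8** *With probability at least $1-\delta/2$, some $h\in H$ satisfies $\Delta(A,h)\le\Delta(A,g)+\gamma$.*

**Proof** Equivalently, we need $\mathrm{cor}(A,g)-\mathrm{cor}(A,h)\le2\gamma$. Put $c_z=\mathrm{cor}(A_z,\chi_{K_z})\le1$, so that $\mathrm{cor}(A,g)=2^{-k}\sum_zc_z$. Call row $z$ *good* if $c_z\ge\gamma$.

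If fewer than $\gamma2^k$ rows are good, then $\mathrm{cor}(A,g)\le2\gamma$. One of the two constants has nonnegative correlation, and we are done.

Otherwise let $R$ consist of the first $\lceil\gamma2^k\rceil$ good rows. By Theorem 1, each repetition of Step 2 picks some $t\in R$ and lists $K_t$ with probability at least $\gamma/2$. Some repetition does so except with probability $(1-\gamma/2)^r\le\delta/2$.

For this $t$, let $\beta$ be a constant whose contribution to the correlation on the rows $z<t$ is nonnegative. By Claim 4, $h=h_{t,K_t,\beta}$ equals $g$ on all other rows. Hence
$$\mathrm{cor}(A,g)-\mathrm{cor}(A,h)\ \le\ 2^{-k}\sum_{z<t}c_z\ \le\ \gamma+2^{-k}\,|\{z<t: z\text{ is good}\}|\ \le\ 2\gamma.$$
■

By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$ all empirical errors in Step 3 are within $\varepsilon/4$ of the true errors. When this event and that of Claim 8 both occur, the output has error at most $\Delta(A,g)+\gamma+\varepsilon/2=\Delta(A,\mathcal C_n)+\varepsilon$. ■

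Theorems 5 and 7 together prove Theorem 3.

**Remark 9** *A persistent oracle answers according to one function $f$, whose values are drawn independently from the conditional label distributions of $A$. Let $A^f$ be the distribution of $\langle y,f(y)\rangle$ for uniform $y$. The constants and the functions $h_{t,K,\beta}$ number at most $2^{n+2}$, and they include $\mathcal C_n$ (take $t=0$). By Hoeffding's inequality, all of them satisfy $|\Delta(A^f,h)-\Delta(A,h)|\le\varepsilon/4$, except with probability $2^{n+3}\exp(-\varepsilon^22^{n-3})$. Applying Theorem 7 to $A^f$ with accuracy $\varepsilon/2$ then gives excess error at most $\varepsilon$ on $A$. The added failure probability is negligible whenever $\varepsilon\ge2^{-n/4}$.*

## 4. Discussion

Both halves of the proof rest on the order of the rows. The hybrid argument follows this order to mask every use of a seed before replacing the generator's output on that seed. The learner follows it to turn one decoded key into all later keys. Since the decoded row is itself recovered, no fixed fraction of the domain is given up, and the accuracy is limited only by the running time.

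As in the original proof, the class is artificial and the learner is improper. Feldman's other question, about a separation for a natural class such as halfspaces, is not addressed here.

## References

A. Blum. Separating distribution-free and mistake-bound learning models over the Boolean domain. *SIAM Journal on Computing*, 23(5):990–1000, 1994.

D. Boneh and B. Waters. Constrained pseudorandom functions and their applications. In *Proceedings of ASIACRYPT*, 2013.

E. Boyle, S. Goldwasser, and I. Ivan. Functional signatures and pseudorandom functions. In *Proceedings of PKC*, 2014.

M. Bun. A computational separation between private learning and online learning. arXiv:2007.05665, 2020.

A. Elbaz, H. Lee, R. Servedio, and A. Wan. Separating models of learning from correlated and uncorrelated data. *Journal of Machine Learning Research*, 8:277–290, 2007.

V. Feldman. On the power of membership queries in agnostic learning. *Journal of Machine Learning Research*, 10:163–182, 2009.

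O. Goldreich. *Foundations of Cryptography: Basic Tools*. Cambridge University Press, 2001.

O. Goldreich, S. Goldwasser, and S. Micali. How to construct random functions. *Journal of the ACM*, 33(4):792–807, 1986.

O. Goldreich and L. Levin. A hard-core predicate for all one-way functions. In *Proceedings of STOC*, pages 25–32, 1989.

V. Guruswami and M. Sudan. List decoding algorithms for certain concatenated codes. In *Proceedings of STOC*, pages 181–190, 2000.

J. Håstad, R. Impagliazzo, L. Levin, and M. Luby. A pseudorandom generator from any one-way function. *SIAM Journal on Computing*, 28(4):1364–1396, 1999.

D. Haussler. Decision theoretic generalizations of the PAC model for neural net and other learning applications. *Information and Computation*, 100(1):78–150, 1992.

M. Kearns, R. Schapire, and L. Sellie. Toward efficient agnostic learning. *Machine Learning*, 17(2–3):115–141, 1994.

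A. Kiayias, S. Papadopoulos, N. Triandopoulos, and T. Zacharias. Delegatable pseudorandom functions and applications. In *Proceedings of ACM CCS*, 2013.

J. Lange and M. Qiao. Limitations of membership queries in testable learning. arXiv:2512.02279, 2025.
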